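# A cube-root step size threshold for a primal–dual prediction–correction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The contraction analysis of the prediction–correction algorithms of He and Yuan (2012) and of He, Desai and Wang (2016) needs $(1+\theta)\ell<2$. Here $\theta\in[-1,1]$ is the extrapolation parameter and $\ell$ is the norm of the coupling matrix in the proximal metric. We keep their predictor and correction direction, leave the length of the correction free, and ask how far this condition can be relaxed. The bound $|\theta^{1/3}+\theta^{2/3}|\,\ell\le 2$ cannot be exceeded: arbitrarily little beyond it, there are problems on which no sequence of real lengths gives convergence to a solution, for almost every starting point. Strictly below it, a sufficiently small constant length gives convergence and an ergodic $\mathcal O(1/t)$ rate whenever a saddle point exists. We prove this for arbitrary closed convex constraint sets when $\theta\in[-1,-4/5]\cup[0,1]$, and for affine constraint sets for every $\theta\in[-1,1]$.

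**Keywords** Saddle point problem · Primal–dual algorithm · Prediction–correction algorithm · Step size condition · Counterexample

## 1 Introduction

We study the problem

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2, \tag{1.1}$$

with nonempty closed convex sets $\mathcal X\subseteq\mathbb R^m$ and $\mathcal Y\subseteq\mathbb R^n$, matrices $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{n\times n}$, a vector $b\in\mathbb R^n$, and a weight $\nu>0$. We assume throughout that a saddle point exists.

The method of Chambolle and Pock [3] alternates proximal steps of sizes $\tau$ and $\sigma$, with an extrapolation of weight $\theta$ between them. He and Yuan [5] used its output as a predictor and added a correction step. They obtained convergence for $\theta\in[-1,1]$ under the condition $\tau\sigma(1+\theta)^2\|A\|^2<4$. Cai et al. [2] modified the correction to exploit the least squares term, and Latafat and Patrinos [7] developed corrections of this kind for monotone inclusions. He, Desai and Wang [6] added a proximal term $\rho\|B(y-y^k)\|^2$ and derived an ergodic $\mathcal O(1/t)$ rate. With

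$$\ell:=\sqrt\tau\,\big\|(\sigma^{-1}I+2\rho B^\top B)^{-1/2}A\big\|, \tag{1.2}$$

so that $\ell^2=\tau\sigma\|A\|^2$ when $\rho=0$, the arguments of [5,6] require $(1+\theta)\ell<2$.

Sharp conditions are known for the method without correction. The constant $4/3$ for $\theta=1$ is treated in [4,9]. Banert et al. [1] proved that $\tau\sigma\|A\|^2<4/(1+2\theta)$ is sharp for $\theta>1/2$, with a scalar problem as the extremal example. We know of no corresponding result for the corrected method.

In this paper, we allow any length for the correction of [5,6]. With the real cube root, put

$$L_*(\theta):=\frac{2}{|\theta^{1/3}+\theta^{2/3}|},\qquad L_*(0)=L_*(-1)=\infty. \tag{1.3}$$

We prove three results.

- If $\theta\in[-1,-4/5]\cup[0,1]$ and $\ell\le L<L_*(\theta)$, a small constant length gives convergence and the ergodic $\mathcal O(1/t)$ rate. The admissible length and the constants depend only on $\theta$ and $L$ (Theorem 4.1).
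- If $\mathcal X$ and $\mathcal Y$ are affine, the same holds for every $\theta\in[-1,1]$, with constants depending on the problem (Theorem 4.2).
- For every $L>L_*(\theta)$, there is a problem with $\ell<L$, subspace constraints and $m=n\le4$ on which every sequence of real lengths fails from almost every starting point (Theorem 4.3).

The threshold exceeds $2/(1+\theta)$ for all $|\theta|<1$, and it is not monotone in $\theta$:

| $\theta$ | $-1$ | $-1/8$ | $0$ | $1/8$ | $1$ |
|---|---|---|---|---|---|
| $4/(1+\theta)^2$ | $\infty$ | $256/49$ | $4$ | $256/81$ | $1$ |
| $L_*(\theta)^2$ | $\infty$ | $64$ | $\infty$ | $64/9$ | $1$ |

For general convex sets and $-4/5<\theta<0$, we determine the threshold only within a factor of four.

The convergence proof borrows two ideas from control theory: the multipliers of Zames and Falb [12] and the homotopy argument of Megretski and Rantzer [10]. See [8] for the use of such tools in optimization.

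Section 2 fixes notation and states the one result from control theory that we use. Section 3 describes the algorithm and normalizes it. Section 4 proves the three theorems, and Sect. 5 lists what remains open.

## 2 Preliminaries

We write $\|u\|_H^2=\langle u,Hu\rangle$, use $^*$ for the conjugate transpose of a complex vector or matrix, and denote by $\iota_{\mathcal C}$ the indicator function of a set $\mathcal C$. The proximal map $\operatorname{prox}_f$ of a proper closed convex function is nonexpansive.

Let $u=(x,y)$ and $\Omega=\mathcal X\times\mathcal Y$. The rate in [6] is expressed through $F(u)=(-A^\top y,\ Ax+\nu B^\top(By-b))$. By convexity,

$$\langle\bar u-u,F(u)\rangle\le\Phi(x,\bar y)-\Phi(\bar x,y),$$

so it suffices to bound the right-hand side.

We need the strict Kalman–Yakubovich–Popov lemma, which requires no controllability assumption.

**Lemma 2.1** ([11, Theorem 1]) *Let $\mathsf A,\mathsf B$ be real matrices, where $\mathsf A$ has no eigenvalue on the imaginary axis. Let $S(\chi,\upsilon)$ be a real quadratic form. Suppose that its Hermitian extension is positive at every nonzero complex pair $(\chi,\upsilon)$ such that either $\chi=0$, or $i\omega\chi=\mathsf A\chi+\mathsf B\upsilon$ for some $\omega\in\mathbb R$. Then there is a real symmetric $P$ for which $S(\chi,\upsilon)-\chi^\top P(\mathsf A\chi+\mathsf B\upsilon)$ is positive definite.*

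## 3 Algorithm

As in [6], let

$$M:=\begin{pmatrix}\frac1\tau I&A^\top\\ \theta A&\frac1\sigma I+2\rho B^\top B\end{pmatrix},\qquad H:=\begin{pmatrix}\frac1\tau I&0\\0&\frac1\sigma I+2\rho B^\top B\end{pmatrix}.$$

---

**Algorithm 1** Prediction–correction with free correction lengths.

Choose $\tau,\sigma>0$, $\theta\in[-1,1]$, $\rho$ with $H\succ0$, and $u^0\in\mathbb R^{m+n}$. For $k=0,1,\dots$, compute

$$\begin{aligned}
\tilde x^k&=\arg\max_{x\in\mathcal X}\Big\{\Phi(x,y^k)-\tfrac1{2\tau}\|x-x^k\|^2\Big\},\\
\tilde y^k&=\arg\min_{y\in\mathcal Y}\Big\{\Phi\big(\tilde x^k+\theta(\tilde x^k-x^k),y\big)+\tfrac1{2\sigma}\|y-y^k\|^2+\rho\|B(y-y^k)\|^2\Big\},
\end{aligned}$$

choose a length $h_k\in\mathbb R$, and set

$$u^{k+1}=u^k-h_kH^{-1}M(u^k-\tilde u^k).$$

---

For positive lengths, the ergodic average is

$$\bar u_t=(\bar x_t,\bar y_t):=\frac1{\Upsilon_t}\sum_{k=0}^th_k\tilde u^k,\qquad \Upsilon_t:=\sum_{k=0}^th_k.$$

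*Remark 3.1* The algorithm of [6], and for $\rho=0$ that of [5], takes

$$h_k=\gamma\,\frac{\langle u^k-\tilde u^k,M(u^k-\tilde u^k)\rangle}{\|H^{-1}M(u^k-\tilde u^k)\|_H^2},\qquad\gamma\in(0,2).$$

If $(1+\theta)\ell>2$, the numerator is an indefinite form and this rule can stall. For $\rho<0$ this can happen under the hypotheses stated in [6], because the proof of [6, Lemma 4.3] uses $\rho\ge0$.

For example, take $\mathcal X=\mathcal Y=\mathbb R$, $A=B=1$, $b=0$, $\nu=3/4$, $\rho=-\nu/2$, $\tau=1/3$ and $\sigma=\theta=1$. From $u^0=(9,-12)$ one gets $\tilde u^0=(5,-4)$ and $h_0=0$, although the only solution is $0$. The hypothesis in [6] should therefore be read as $(1+\theta)\ell<2$.

We now normalize the iteration. Fix a saddle point $u^\star$, let $\Phi^\star=\Phi(u^\star)$, and set

$$f=\Phi^\star-\Phi(\cdot,y^\star)+\iota_{\mathcal X},\qquad \varphi=\Phi(x^\star,\cdot)-\Phi^\star+\iota_{\mathcal Y}.$$

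Pass to the coordinates $H^{1/2}(u-u^\star)$, keeping the same letters. Then $f$ and $\varphi$ are closed, convex, nonnegative and zero at the origin. On $\Omega$,

$$\Phi(x,y)=\Phi^\star+\langle y,Kx\rangle+\varphi(y)-f(x),\qquad K:=\sqrt\tau\,(\sigma^{-1}I+2\rho B^\top B)^{-1/2}A,$$

and $\|K\|=\ell$. All proofs below use these coordinates.

Write $\beta:=1+\theta$ and $d=(d_1,d_2):=u-\tilde u$. One iteration becomes

$$\tilde x=\operatorname{prox}_f(x+K^\top y),\qquad \tilde y=\operatorname{prox}_\varphi(y-Kx+\beta Kd_1),\qquad u^+=u-hg, \tag{3.1}$$

where

$$g=(g_1,g_2):=\widehat Md,\qquad \widehat M:=\begin{pmatrix}I&K^\top\\ \theta K&I\end{pmatrix}.$$

The two proximal relations say that

$$\eta_1:=d_1+K^\top y\in\partial f(\tilde x),\qquad \eta_2:=d_2-Kx+\beta Kd_1\in\partial\varphi(\tilde y). \tag{3.2}$$

The definition of $\eta=(\eta_1,\eta_2)$ is equivalent to

$$g=(\eta_1-K^\top\tilde y,\ \eta_2+K\tilde x). \tag{3.3}$$

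In particular, $\langle\tilde u,g\rangle=\langle\tilde u,\eta\rangle\ge0$. The map $u\mapsto d$ vanishes exactly at saddle points, and it is Lipschitz with a constant depending only on an upper bound for $\ell$.

For Theorems 4.1 and 4.2 we may assume that $m=n$, by adding coordinates fixed at zero. After orthogonal changes of variables, we may also assume that $K=\operatorname{diag}(s_1,\dots,s_n)$ with $0\le s_i\le\ell$.

## 4 Convergence results

We start with the standard one-step estimate.

**Lemma 4.1** *For $h\ge0$ and $u'=(x',y')\in\Omega$,*

$$h\big[\Phi(x',\tilde y)-\Phi(\tilde x,y')\big]\le\tfrac12\|u-u'\|^2-\tfrac12\|u^+-u'\|^2-h\langle d,g\rangle+\tfrac{h^2}2\|g\|^2. \tag{4.1}$$

*The left-hand side is nonnegative if $u'$ is a saddle point.*

*Proof* By (3.2), (3.3) and convexity, the bracket is at most $\langle\tilde u-u',g\rangle=\langle u-u',g\rangle-\langle d,g\rangle$. Now expand $\|u-hg-u'\|^2$. The last assertion is the saddle point inequality. □

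When $\beta\ell>2$, the term $\langle d,g\rangle$ can be negative. We will show that $\sum h_k\|d^k\|^2$ is nevertheless finite below the threshold. Put

$$\vartheta:=\theta^{1/3},\qquad\mu:=\vartheta+\vartheta^2,$$

so that $L_*=2/|\mu|$. Call a pair $p,q>0$ *admissible* for $(\theta,L)$ if both polynomials

$$E_0(s):=4p^2-s^2(1-\theta s^2-\beta p)^2,\qquad E_1(s):=4(q^2-q-p)+s^2(4q-4-\beta^2q^2)$$

are positive on $[0,L]$.

**Lemma 4.2** *Let $|\theta|<1$ and $0<L<L_*(\theta)$. Then $\theta L^2<1$, and an admissible pair exists. If $\theta\le-4/5$ or $\theta\ge0$, it can be chosen with $q^2\ge4p$.*

*Proof* For $\theta>0$ we have $\theta L_*^2=4\vartheta/(1+\vartheta)^2\le1$, which gives the first assertion. Take

$$p=\frac1{(1+\vartheta)^3},\qquad q=\frac{2+\vartheta}{\Delta},\qquad\Delta:=(1-\vartheta)(1+\vartheta)^2.$$

Expansion, using $\beta=1+\vartheta^3$, gives

$$q^2-q-p=\frac{(1+\vartheta+\vartheta^2)^2}{\Delta^2},\qquad \beta^2q^2-4q+4=\frac{\mu^2(1+\vartheta+\vartheta^2)^2}{\Delta^2}.$$

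Hence $E_1(s)=(q^2-q-p)(4-\mu^2s^2)>0$ on $[0,L]$. Moreover, $E_0=p^2(4-R^2)$, where

$$R(s):=s\Big(\frac{1-\theta s^2}{p}-\beta\Big)=3\mu s-\mu^3s^3.$$

If $\theta=0$, then $R=0$ and $(p,q)=(1,2)$, and we are done.

Let $\theta\neq0$. Since $|\mu|L<2$, the function $\operatorname{sgn}(\mu)R$ maps $[0,L]$ into $(-2,2]$. Replacing $1/p$ by $1/p-\epsilon\operatorname{sgn}\mu$ lowers this function by $\epsilon s(1-\theta s^2)$, which is positive on $(0,L]$. For small $\epsilon>0$ we obtain $|R|<2$ on $[0,L]$, while $E_1$ stays positive.

Before this perturbation,

$$q^2-4p=\vartheta(8+5\vartheta-4\vartheta^2)/\Delta^2.$$

This is positive for $0<\theta<1$. It is also positive for $\theta\le-4/5$, where $\vartheta<-0.928$. A small perturbation preserves the sign. □

Next we give admissibility a meaning in terms of frequencies. For $s\in[0,L]$, $\zeta=i\omega$ with $\omega\in\mathbb R$, and $d\in\mathbb C^2$, define

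$$g_1=d_1+sd_2,\qquad g_2=\theta sd_1+d_2,\qquad Q=\operatorname{Re}(d^*g),$$

$$U_j=\zeta d_j+g_j,\qquad N_1=\zeta g_1-sU_2,\qquad N_2=\zeta g_2+sU_1.$$

The terms $-s\bar U_1U_2$ and $s\bar U_2U_1$ have opposite real parts, so

$$\operatorname{Re}(\bar U_1N_1+\bar U_2N_2)=\operatorname{Re}(\zeta\,U^*g)=\omega^2Q. \tag{4.2}$$

**Lemma 4.3** *Let $(p,q)$ be admissible, and put $\Psi=p-q\zeta+\zeta^2$. Then the Hermitian form*

$$\Pi_{s,\omega}(d):=Q+\operatorname{Re}\big(\bar U_2N_2/\Psi\big)$$

*is positive definite for all $s\in[0,L]$ and $\omega\in\mathbb R$.*

*Proof* Note that $\Psi\ne0$. The matrix of $Q$ is $\mathsf Q=\begin{pmatrix}1&\beta s/2\\ \beta s/2&1\end{pmatrix}$. Also $U_2=ad$ and $N_2=cd$ for the row vectors

$$a=(\theta s,\ 1+\zeta),\qquad c=\big(s(1+\beta\zeta),\ \zeta+s^2\big).$$

The determinant formula for a sum of two $2\times2$ matrices gives

$$\det\Pi_{s,\omega}=\det\mathsf Q+\operatorname{Re}\frac{c\operatorname{adj}(\mathsf Q)\,a^*}{\Psi}-\frac{|a_1c_2-a_2c_1|^2}{4|\Psi|^2}.$$

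With $\delta:=1-\theta s^2-\beta\omega^2$, we have

$$c\operatorname{adj}(\mathsf Q)\,a^*=\omega^2+\tfrac12\beta s^2\delta+(1-s^2)\zeta,\qquad a_1c_2-a_2c_1=-s(\delta+2\zeta).$$

Consequently,

$$\begin{aligned}
4|\Psi|^2\det\Pi_{s,\omega}&=(4-\beta^2s^2)\big[(p-\omega^2)^2+q^2\omega^2\big]+(p-\omega^2)(4\omega^2+2\beta s^2\delta)\\
&\qquad-4q(1-s^2)\omega^2-s^2(\delta^2+4\omega^2)\\
&=E_0(s)+\omega^2E_1(s)>0.
\end{aligned}$$

The second equality uses $\delta-\beta(p-\omega^2)=1-\theta s^2-\beta p$. Thus the form is nonsingular on the connected set $[0,L]\times\mathbb R$. Since $\Pi_{0,0}(d)=\|d\|^2$, it is positive definite throughout. □

In Lemmas 4.4–4.6 we assume that

$$\ell\le L,\qquad\theta L^2<1,\qquad(p,q)\text{ is admissible},\qquad q^2\ge4p. \tag{4.3}$$

We can then write $p=r_1r_2$ and $q=r_1+r_2$ with $r_1,r_2>0$.

For real variables $(d_1,z,v,e)$, put $d_2=z-e$ and define $g$ and $Q$ as above. Set

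$$z'=-g_2-r_2e,\qquad \xi=z'+sg_1+\beta sv, \tag{4.4}$$

$$S_s:=r_1^2Q+(v-sg_2)(v+g_1)-q\,\xi e.$$

**Lemma 4.4** *There are $\varepsilon>0$ and real symmetric $2\times2$ matrices $P(s)$, continuous in $s\in[0,L]$, such that*

$$S_s-(d_1,z)P(s)(v,z')^\top\ge2\varepsilon\,(d_1^2+z^2+v^2+e^2). \tag{4.5}$$

*Proof* Fix $s$, and take $\chi=(d_1,z)^\top$ and $\upsilon=(v+d_1,e)^\top$. Then

$$\begin{pmatrix}v\\z'\end{pmatrix}=\begin{pmatrix}-1&0\\-\theta s&-1\end{pmatrix}\chi+\begin{pmatrix}1&0\\0&1-r_2\end{pmatrix}\upsilon.$$

We check the hypotheses of Lemma 2.1. If $\chi=0$, then

$$S_s=v^2-q\beta s\,ve+\big(q^2-p-q+(q-1)s^2\big)e^2.$$

The matrix of this form has determinant $E_1(s)/4>0$, so the form is positive definite.

Suppose next that the variables are complex, with $v=\zeta d_1$ and $z'=\zeta z$. Then

$$v+g_1=U_1,\qquad v-sg_2=N_1,\qquad e=-\frac{U_2}{r_2+\zeta},\qquad \xi=N_2+\zeta e.$$

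In particular, $d=0$ forces all variables to vanish. By (4.2) and the factorization $\Psi=(r_1-\zeta)(r_2-\zeta)$, the Hermitian extension of $S_s$ equals

$$(r_1^2+\omega^2)Q+\operatorname{Re}\Big[\Big(\frac q{r_2-\zeta}-1\Big)\bar U_2N_2\Big]=(r_1^2+\omega^2)\,\Pi_{s,\omega}(d).$$

This is positive for $d\neq0$ by Lemma 4.3.

Lemma 2.1 now gives, for each $s$, a matrix $P$ that makes the left side of (4.5) positive definite. This property is open in $s$ and convex in $P$. A partition of unity yields a continuous choice, and compactness yields $\varepsilon$. □

We return to iteration (3.1) and attach to it a running average $w\in\operatorname{dom}\varphi$, used only in the proof:

$$w^+=w+hr_2(\tilde y-w),\qquad 0<h\le1/r_2.$$

For any state $(u,w)$, define

$$e=\tilde y-w,\qquad z=y-w,\qquad D=\varphi(w)-\varphi(\tilde y)+\langle\eta_2,e\rangle\ge0,$$

$$W(d_1,z)=\frac12\sum_i(d_{1i},z_i)P(s_i)(d_{1i},z_i)^\top.$$

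Our Lyapunov function is

$$V:=\frac{r_1^2}2\|u\|^2+q\Big(D+\frac12\|e\|^2\Big)+W(d_1,z).$$

**Lemma 4.5** *There is $\bar h\in(0,1]$, depending only on $\theta,L,p,q$, such that for every state and every $h\in(0,\bar h]$,*

$$V^+\le V-\varepsilon h\big(\|d_1\|^2+\|z\|^2+\|e\|^2\big). \tag{4.6}$$

*Proof* Put $v=(d_1^+-d_1)/h$, and define $z'$ and $\xi$ by (4.4) in each coordinate. Then $d_2=z-e$ and $z^+=z+hz'$.

First, Lemma 4.1 with $u'=0$ gives

$$\tfrac12\|u^+\|^2\le\tfrac12\|u\|^2-h\langle d,g\rangle+\tfrac{h^2}2\|g\|^2. \tag{4.7}$$

Second, $\eta_1^+-\eta_1=h(v-K^\top g_2)$ and $\tilde x^+-\tilde x=-h(v+g_1)$. Monotonicity of $\partial f$ yields

$$0\le-\langle v-K^\top g_2,\ v+g_1\rangle. \tag{4.8}$$

Third, convexity gives

$$\varphi(w^+)\le(1-hr_2)\varphi(w)+hr_2\varphi(\tilde y),\qquad \varphi(\tilde y^+)\ge\varphi(\tilde y)+\langle\eta_2,\tilde y^+-\tilde y\rangle.$$

Since $\tilde y^+-\tilde y=e^+-(1-hr_2)e$, it follows that

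$$D^+\le(1-hr_2)D+\langle\eta_2^+-\eta_2,\ e^+\rangle.$$

By (3.2), $\eta_2^+-\eta_2=e+h\xi-e^+$. Therefore

$$D^++\tfrac12\|e^+\|^2\le D+\tfrac12\|e+h\xi\|^2. \tag{4.9}$$

Add (4.7), (4.8) and (4.9) with weights $r_1^2$, $h$ and $q$, and expand $W(d_1+hv,z+hz')$. We obtain

$$V^+-V\le-h\sum_i\Big[S_{s_i}-(d_{1i},z_i)P(s_i)(v_i,z_i')^\top\Big]+h^2\Big[\frac{r_1^2}2\|g\|^2+\frac q2\|\xi\|^2+W(v,z')\Big].$$

The last bracket is at most $C_0(\|d_1\|^2+\|z\|^2+\|v\|^2+\|e\|^2)$, where $C_0>0$ depends only on $\theta,L,p,q$. By (4.5), we may take $\bar h=\min\{1,1/r_2,\varepsilon/C_0\}$. □

The matrices $P(s)$ need not be positive semidefinite, so a lower bound on $V$ requires a separate argument.

**Lemma 4.6** *We have $V\ge0$ at every state.*

*Proof* For $\lambda\in[0,1]$, replace $K$ by $\lambda K$ while keeping $f$ and $\varphi$. Lemma 4.5 applies to the resulting function $V_\lambda$, with the same $\bar h$ and $\varepsilon$.

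The corresponding matrix $\widehat M_\lambda$ is invertible because $\theta L^2<1$. By (3.3), the states are therefore parametrized by the set

$$\mathcal G=\{(\tilde u,\eta,w):\ \eta_1\in\partial f(\tilde x),\ \eta_2\in\partial\varphi(\tilde y),\ w\in\operatorname{dom}\varphi\}$$

through

$$u=\tilde u+\widehat M_\lambda^{-1}(\eta_1-\lambda K^\top\tilde y,\ \eta_2+\lambda K\tilde x).$$

Neither $\mathcal G$ nor $D$, as a function on $\mathcal G$, depends on $\lambda$. The remainder $V_\lambda-qD$ is a quadratic form in $(\tilde u,\eta,w)$ whose coefficients are continuous in $\lambda$. Hence the set

$$\Lambda:=\{\lambda\in[0,1]:V_\lambda\ge0\text{ on }\mathcal G\}$$

is closed.

To see that $\Lambda$ is open in $[0,1]$, let $\lambda\in\Lambda$. One step of length $\bar h$ in (4.6) gives

$$V_\lambda\ge\varepsilon\bar h\big(\|d_1\|^2+\|z\|^2+\|e\|^2\big).$$

By definition, we also have $V_\lambda\ge\frac{r_1^2}2\|u\|^2-C(\|d_1\|^2+\|z\|^2)$ for some $C$. A convex combination of these bounds shows that $V_\lambda$ dominates a positive multiple of $\|(u,d_1,z,e)\|^2$. Since $(\tilde u,\eta,w)$ is a linear function of $(u,d_1,z,e)$, we get

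$$V_\lambda\ge c\,\|(\tilde u,\eta,w)\|^2\quad\text{on }\mathcal G$$

for some $c>0$. By continuity of the coefficients, a neighborhood of $\lambda$ lies in $\Lambda$.

It remains to show that $0\in\Lambda$. For $\lambda=0$, iterate from any state with $h=\bar h$. Then $u^+=(1-h)u+h\tilde u$ and $\|\tilde u\|\le\|u\|$. So $u^k$, $\tilde u^k$ and $w^k$ are bounded, and $V_0^k\ge W(d_1^k,z^k)$ is bounded below. Now (4.6) forces $d_1^k\to0$ and $z^k\to0$. Thus the nonincreasing sequence $V_0^k$ has a nonnegative limit, and its first term is nonnegative.

Hence $\Lambda=[0,1]$. □

**Theorem 4.1** *Let $\theta\in[-1,-4/5]\cup[0,1]$ and $0<L<L_*(\theta)$. There are $\bar h,C>0$, depending only on $\theta$ and $L$, with the following property. Suppose that (1.1) has a saddle point $u^\star$, that $\ell\le L$, and that $0<h_k\le\bar h$ for all $k$. Then, in the original coordinates,*

$$\sum_{k\ge0}h_k\|u^k-\tilde u^k\|_H^2\le C\|u^0-u^\star\|_H^2, \tag{4.10}$$

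*and for all $u=(x,y)\in\Omega$ and $t\ge0$,*

$$\Phi(x,\bar y_t)-\Phi(\bar x_t,y)\le\frac{\|u-u^0\|_H^2+C\|u^0-u^\star\|_H^2}{2\Upsilon_t}. \tag{4.11}$$

*If $\sum h_k=\infty$, then $u^k$ and $\tilde u^k$ converge to a saddle point.*

*Proof* Suppose first that $\beta L<2$, which covers $\theta=\pm1$. Then $\langle d,g\rangle\ge(1-\beta L/2)\|d\|^2$ and $\|g\|\le(1+L)\|d\|$. Summing (4.7) gives (4.10) for small $\bar h\le1$.

Otherwise, Lemma 4.2 provides (4.3). Take $w^0=\tilde y^0$, so that $D^0=0$, $e^0=0$ and $z^0=d_2^0$. Then $V^0\le C'\|u^0\|^2$, with $C'$ depending only on $\theta$ and $L$. Sum (4.6), and use Lemma 4.6 and $d_2=z-e$. This proves (4.10).

The last two terms of (4.1) are at most $C_1h\|d\|^2$, with $C_1$ depending only on $L$. Summing (4.1) and applying Jensen's inequality and (4.10) gives (4.11), after enlarging $C$.

For every saddle point $u'$, (4.1) also yields

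$$\|u^{k+1}-u'\|^2\le\|u^k-u'\|^2+2C_1h_k\|d^k\|^2.$$

The errors are summable, so $\|u^k-u'\|$ converges. If $\sum h_k=\infty$, then $d^k\to0$ along a subsequence. Any cluster point of $u^k$ along that subsequence is a saddle point. Taking it as $u'$ shows that the whole sequence converges to it. The predictors have the same limit by continuity. □

With a constant length $h$ we have $\Upsilon_t=h(t+1)$, so (4.11) is an $\mathcal O(1/t)$ bound. For $\theta=0$ it is available for all $\tau$, $\sigma$ and $\rho$ with $H\succ0$.

*Remark 4.1* For $-4/5<\theta<0$, the conclusions of Theorem 4.1 hold when $L<L_*(\theta)/4$. If $|\vartheta|\ge1/2$, then

$$\beta L<\frac{1-\vartheta+\vartheta^2}{2|\vartheta|}\le\frac74,$$

and the first case of the proof applies. If $|\vartheta|\le1/2$, then $|\theta|L^3<1$. With $r=\beta^{-1/2}>1$, the pair $(p,q)=(r^2,2r)$ gives, on $[0,L]$,

$$E_0=4\beta^{-2}-\theta^2s^6>0,\qquad E_1=4r(3r-2)+4s^2(2r-1-\beta)>0.$$

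Hence (4.3) holds, and the second case applies.

The condition $q^2\ge4p$ was needed to build $V$ from a running average. For affine constraints it can be dropped.

**Theorem 4.2** *Let $\theta\in[-1,1]$ and $\ell<L_*(\theta)$. Suppose that $\mathcal X$ and $\mathcal Y$ are affine subspaces and that (1.1) has a saddle point. Then the conclusions of Theorem 4.1 hold, with $\bar h$ and $C$ allowed to depend on the problem and on the parameters.*

*Proof* We may assume that $|\theta|<1$. Choose $L\in(\ell,L_*)$ and an admissible pair from Lemma 4.2. The functions $f$ and $\varphi$ are now positive semidefinite quadratic forms restricted to linear subspaces. For $\kappa\ge0$, add $\frac\kappa2\|\cdot\|^2$ to both. Then (3.1) is linear, say $g=G_\kappa u$. The matrix $G_\kappa$ is continuous in $\kappa$ and tends to $\widehat M$ as $\kappa\to\infty$.

We first exclude nonzero imaginary eigenvalues. Suppose that $G_\kappa u=-\zeta u$ with $\zeta=i\omega\ne0$ and a complex vector $u\ne0$. Define $U_j$ and $N_j$ coordinatewise. By (3.3), $U=-\zeta\tilde u$ and $N=\zeta\eta$. The numbers $\tilde x^*\eta_1$ and $\tilde y^*\eta_2$ are real and nonnegative, so both $U_j^*N_j$ are real and nonpositive. By (4.2),

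$$\omega^2\sum_i\Pi_{s_i,\omega}(d_{1i},d_{2i})=U_1^*N_1+\frac{p^2+(q^2-p)\omega^2}{|\Psi|^2}\,U_2^*N_2\le0,$$

where $q^2>p$ follows from $E_1(0)>0$. Lemma 4.3 gives $d=0$. Hence $g=0$, a contradiction.

For $\kappa>0$, zero is not an eigenvalue either. Indeed, $g=0$ implies $d=0$ and $0=\langle\tilde u,g\rangle\ge\kappa\|u\|^2$.

The eigenvalues $1\pm\sqrt\theta\,s_i$ of $\widehat M$ have positive real parts, since $\theta L^2<1$. By continuity, so do the eigenvalues of $G_\kappa$ for every $\kappa>0$. Letting $\kappa\downarrow0$ and using the exclusion above, we find that every nonzero eigenvalue of $G_0$ has positive real part.

If $G_0u'=0$, then $u'$ is its own predictor. Applying $\langle\tilde u,g\rangle\ge0$ at $u+cu'$ gives $\langle\tilde u+cu',G_0u\rangle\ge0$ for all real $c$. Thus $\ker G_0\perp\operatorname{range}G_0$.

It follows that all eigenvalues of $G_0$ on its range have positive real parts. By Lyapunov's theorem, $G_0$ is strongly monotone there in some inner product. Since $g^{k+1}=(I-h_kG_0)g^k$, we obtain $\sum h_k\|g^k\|^2\le C'\|g^0\|^2$ for small $\bar h$. As $d^k=\widehat M^{-1}g^k$, this gives (4.10). The rest follows as in Theorem 4.1. □

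We finally show that no rule for choosing the lengths, even one that knows the solution, can pass the threshold.

**Theorem 4.3** *Let $\theta\in(-1,1]\setminus\{0\}$ and $L>L_*(\theta)$. Let $\tau,\sigma,\nu>0$ and $\rho\in\mathbb R$ be arbitrary. For each of the following assertions there is a problem (1.1) on which it holds, with $m=n\le4$, $B=0$, linear subspaces $\mathcal X$ and $\mathcal Y$, the unique saddle point $0$, and $\ell<L$.*

*(a) For almost every $u^0$ there is $c>0$ such that $\|u^k\|\ge c$ for all $k$ and all sequences of real lengths.*

*(b) For almost every $u^0$ there are $c,c'>0$ such that $\|u^k\|\ge c\prod_{j<k}(1+c'h_j)$ for all $k$ and all sequences of nonnegative lengths. Moreover, for each constant length $h>0$, the averages $\bar u_t$ are unbounded for almost every $u^0$.*

*Proof* We construct $K$ and take $A=K/\sqrt{\tau\sigma}$. In each example $g=Gu$ is linear. If $\lambda$ is an eigenvalue of $G$ with left eigenvector $\psi$, then

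$$\psi^*u^k=\psi^*u^0\prod_{j<k}(1-h_j\lambda).$$

For (a) it therefore suffices to arrange $\operatorname{Re}\lambda=0$. For the first part of (b) it suffices to arrange $\operatorname{Re}\lambda<0$. Suppose that, in addition, a corresponding eigenvector $u$ has $\tilde u\ne0$. Then the averages of $(1-h\lambda)^k\tilde u$ are unbounded. The starting points with bounded averages thus form a proper subspace, which gives the second part of (b).

*The case $\theta=1$.* On the unconstrained scalar problem with $K=s>0$, (3.1) gives, for any $\theta$,

$$G=\begin{pmatrix}s^2&\beta s^3-s\\ s&s^2\end{pmatrix},\qquad\det G=s^2(1-\theta s^2). \tag{4.12}$$

The choice $s=1$ gives the eigenvalue $0$. Any $s\in(1,L)$ gives a negative eigenvalue, and its eigenvector has $\tilde u\ne0$ by (3.3).

*The case $0<|\theta|<1$.* Identify $\mathbb R^4$ with $\mathbb C^2$, so that transposition becomes conjugate transposition. For $s\in\mathbb R$ and $\epsilon>0$, let

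$$K=\begin{pmatrix}-2s+i\epsilon&0\\0&s+i\epsilon\end{pmatrix},\qquad a=\frac1{\sqrt3}\begin{pmatrix}1\\ \sqrt2\end{pmatrix},\qquad\mathcal X=\mathcal Y=\mathbb Ca.$$

Then $\ell=\sqrt{4s^2+\epsilon^2}$ and $a^*Ka=i\epsilon$. Since $a^*\eta_1=a^*\eta_2=0$, equation (3.3) gives

$$\tilde u=\frac1{i\epsilon}Jg,\qquad J:=\begin{pmatrix}0&aa^*\\aa^*&0\end{pmatrix}.$$

In particular, $0$ is the only saddle point.

At $s_0:=1/\mu$ we have $2|s_0|=L_*$ and

$$1-\theta s_0^2=\frac{1+\vartheta+\vartheta^2}{(1+\vartheta)^2}>0,\qquad 1-4\theta s_0^2=\frac{(1-\vartheta)^2}{(1+\vartheta)^2}>0.$$

Restrict $s$ to a short compact interval $\mathcal I$ centered at $s_0$, and take $\epsilon$ small. Then $\ell<L$, and $\widehat M^{-1}$ exists and is smooth in $(s,\epsilon)$, including at $\epsilon=0$. From $u=\tilde u+d$ we obtain

$$i\epsilon\,G^{-1}=J+i\epsilon\,\widehat M^{-1}.$$

The Hermitian matrix $J$ has the simple eigenvalue $-1$, with unit eigenvector $a_-=(a,-a)/\sqrt2$. By first-order perturbation of a simple eigenvalue, $G$ has an eigenvalue $\lambda(s,\epsilon)$, continuous in $s$, with

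$$\frac1{\lambda(s,\epsilon)}=\frac i\epsilon+\Gamma(s)+\mathcal O(\epsilon)\quad\text{uniformly on }\mathcal I. \tag{4.13}$$

Here $\Gamma(s)$ is the value of $a_-^*\widehat M^{-1}a_-$ at $\epsilon=0$:

$$\Gamma(s)=\frac13\cdot\frac{1-\beta s}{1-4\theta s^2}+\frac23\cdot\frac{1+\beta s/2}{1-\theta s^2}=\frac{1-3\theta s^2-\theta(1+\theta)s^3}{(1-\theta s^2)(1-4\theta s^2)}.$$

The eigenvector tends to $a_-$ as $\epsilon\to0$, so its predictor is nonzero.

Cubing $\mu=\vartheta+\vartheta^2$ gives

$$\mu^3-3\theta\mu-\theta(1+\theta)=0.$$

This root is simple, because $\mu^2-\theta=\vartheta^2(1+\vartheta+\vartheta^2)\neq0$. Hence $\Gamma$ changes sign at $s_0$, and we may assume that it has opposite signs at the endpoints of $\mathcal I$. By (4.13), so does $\operatorname{Re}\lambda(\cdot,\epsilon)$ for a small fixed $\epsilon$. One endpoint gives (b), and the intermediate value theorem gives (a). □

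*Remark 4.2* By (4.12), small lengths converge on the unconstrained scalar problem whenever $\theta s^2<1$. This usual test problem therefore misses the threshold for $0<|\theta|<1$. The extremal example has two singular values in the ratio $2:1$, up to a small perturbation. They correspond to the points $L_*$ and $L_*/2$ at which the Chebyshev cubic $R$ of Lemma 4.2 has modulus $2$.

*Remark 4.3* For $0<|\theta|<1$, short lengths are unavoidable near the threshold. A constant length $h>2\operatorname{Re}(1/\lambda)$ gives $|1-h\lambda|>1$. Thus (4.13) forces $\bar h=\mathcal O(L_*-L)$ as $L\uparrow L_*$.

*Remark 4.4* An eigenvalue with negative real part survives the addition of a small quadratic to $\varphi$. Take $B=I$, $b=0$, $\rho$ slightly above $-1/(2\sigma)$, and then $\nu$ sufficiently small. By (1.2), the matrix $K$ of part (b) can be realized with $\tau\sigma\|A\|^2$ arbitrarily small. So for every $\theta\notin\{-1,0\}$, the parameter range stated in [6] includes problems on which no nonnegative lengths give convergence from almost any starting point.

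## 5 Conclusion

For the predictor and correction direction of [5,6], the condition $(1+\theta)\ell<2$ reflects the usual rule for the correction length. Once the length is free, the threshold is $|\theta^{1/3}+\theta^{2/3}|\,\ell=2$. We proved this for all closed convex constraint sets when $\theta\in[-1,-4/5]\cup[0,1]$, and for affine sets for all $\theta\in[-1,1]$. In these cases the ergodic $\mathcal O(1/t)$ rate holds everywhere strictly below the threshold. In particular, $\theta=-1$ and $\theta=0$ are the only values in $[-1,1]$ for which a suitable length handles all step sizes.

Three questions remain. We do not know whether $L_*(\theta)$ is the threshold for general convex sets when $-4/5<\theta<0$. We have not settled the boundary case $\ell=L_*(\theta)$ for $0<|\theta|<1$. Finally, our constants come from a compactness argument, and explicit values would be needed to decide whether the larger step sizes save iterations.
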